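# How to trap a gradient flow in its own basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query complexity of finding an $\varepsilon$-stationary point of a smooth function on $[0,1]^d$, for fixed $d$, when the answer must lie in the *basin* of a given point $x_0$. By this we mean the connected component of $\{f\le f(x_0)\}$ containing $x_0$. Gradient descent meets this requirement automatically. We show that the faster methods of Bubeck and Mikulincer, gradient flow trapping and cut and flow, cannot in general be made to meet it at their original cost.

In dimension $2$, the deterministic complexity with a value and gradient oracle is $\Theta(\varepsilon^{-4/5})$, compared with $\Theta(\varepsilon^{-1/2})$ without the requirement. Randomization saves at most a factor $O(\log^2(1/\varepsilon))$. In every fixed dimension $d\ge7$, the deterministic and randomized complexities are both $\varepsilon^{-2d/(d+2)}$ up to logarithmic factors. This is the rate of Vavasis' 1993 algorithm, so in these dimensions none of the later polynomial improvements survives. For $3\le d\le6$ we give upper and lower bounds that do not match.

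## 1 Introduction

Let $f:[0,1]^d\to\mathbb R$ have a $1$-Lipschitz gradient. Gradient descent from a point $x_0$ reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps. In fixed dimension there are faster methods.

Vavasis [V93] obtained $O(\varepsilon^{-2d/(d+2)})$ by starting from the best point of a grid. Bubeck and Mikulincer [BM20] introduced *gradient flow trapping* (GFT), which needs $\tilde O(\varepsilon^{-1/2})$ queries in the plane, and *cut and flow* (CF), which needs $\tilde O(\varepsilon^{-2(d-1)/(d+1)})$ in dimension $d$. Hollender and Zampetakis [HZ23] removed the logarithm from the planar bound, matching a lower bound of Vavasis. Recently Ou, Paudice and Wang [OPW26] proved that the exponent of CF is optimal for deterministic algorithms when $d\ge4$, and that the optimal randomized exponent is $2d/(d+4)$ when $d\ge6$.

These methods give up a property of gradient descent. GFT and CF confine the flow that starts at a *pivot*, and they replace the pivot when they see a sufficiently better point. The new pivot may lie behind a ridge, so the answer need not be related to $x_0$. This matters when $x_0$ is an approximate solution that we wish to refine. **How fast can one trap a gradient flow without leaving the basin in which it starts?**

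We answer this question in dimension $2$ and, up to logarithms, in all dimensions $d\ge7$.

### 1.1 Stationary points in a basin

A point $x$ is *$\varepsilon$-stationary* if $-\nabla f(x)$ is within distance $\varepsilon$ of the normal cone of the cube at $x$. In the interior this means $|\nabla f(x)|\le\varepsilon$, where $|\cdot|$ is the Euclidean norm.

The *basin* $\mathcal B$ is the connected component of $\{f\le f(x_0)\}$ containing $x_0$. It contains every descent path from $x_0$, and a minimizer of $f$ on $\mathcal B$ is stationary.

An algorithm receives $x_0$ and $\varepsilon$, may query $(f(x),\nabla f(x))$ anywhere in the cube, and must return an $\varepsilon$-stationary point in $\mathcal B$. It does not have to follow a path or exhibit one.

Let $\mathcal Q_{\rm det}(\varepsilon)$ be the optimal worst-case number of queries of a deterministic algorithm. Let $\mathcal Q_{\rm rand}(\varepsilon)$ be the optimal worst-case expected number for a randomized algorithm that succeeds with probability at least $2/3$ on every input. Throughout, $d$ is fixed, $\varepsilon$ is small enough, and $c,C>0$ depend only on $d$ and may change from line to line.

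### 1.2 Complexity bounds

**Theorem 1.** *Let $d=2$. Then*
$$\mathcal Q_{\rm det}(\varepsilon)=\Theta(\varepsilon^{-4/5})\qquad\text{and}\qquad \mathcal Q_{\rm rand}(\varepsilon)=\Omega\!\left(\frac{\varepsilon^{-4/5}}{\log^2(1/\varepsilon)}\right).$$

Thus the planar rates of GFT and CF are both out of reach, although trapping still improves on Vavasis' $O(1/\varepsilon)$. In higher dimensions even this advantage disappears.

**Theorem 2.** *Let $d\ge7$. Then*
$$\frac{c\,\varepsilon^{-2d/(d+2)}}{\log^3(1/\varepsilon)}\le \mathcal Q_{\rm rand}(\varepsilon)\le\mathcal Q_{\rm det}(\varepsilon)\le C\varepsilon^{-2d/(d+2)}.$$

In the remaining dimensions our arguments leave a gap.

**Theorem 3.** *Let $3\le d\le6$. Then*
$$\frac{c\,\varepsilon^{-4d/(3d+4)}}{\log^2(1/\varepsilon)}\le \mathcal Q_{\rm rand}(\varepsilon)\le\mathcal Q_{\rm det}(\varepsilon)\le C\varepsilon^{-2d/(d+2)}.$$

The hard functions of [V93, BM20, OPW26] hide all of their stationary points, so they cannot give bounds above the complexity of the unrestricted problem. Ours have a global minimum at a known location. The difficulty is to find the one place where the way to it is blocked. We build a long chain of regions, each connected to the next through a hidden *gate*, and shut one gate. Queries in one region reveal nothing about the other gates, which rules out bisection.

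Several ingredients come from earlier work. The narrow valley running against a linear background is from [V93]. Making it hard to predict by a multiscale walk follows [BM20], which uses the walks of [BPP98, HM98]. For $d\ge7$ we need valleys that are nearly as costly to follow as gradient descent suggests. That this is possible in fixed dimension was shown in [OPW26] and, independently, by Zhou, Liu and Suzuki [ZLS26]. We use the idea of nested rooms with hidden exits from [OPW26], with a self-contained construction that can be attached to a gate. The gates, their chaining, and the matching planar algorithm are the new parts.

### 1.3 Paper organization

Section 2 shows how a coarse grid certifies membership in the basin, and Section 3 turns this into algorithms. Section 4 constructs the hard functions. Sections 5 and 6 prove the randomized and deterministic lower bounds. Section 7 lists open problems.

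## 2 A local certificate for the basin

Normalize $f(x_0)=0$. By *descent* we mean iterating $x\mapsto\Pi(x-\nabla f(x))$, where $\Pi$ projects onto the cube. Our algorithms stop as soon as descent lands on an $\varepsilon$-stationary point. We first collect some standard facts.

**Lemma 1.**

1. *The polygonal path of descent from a point of $\mathcal B$ stays in $\mathcal B$. Before the step at which it stops, $f$ decreases by at least $\varepsilon^2/8$ per step, and by at least $\varepsilon/4$ times the length travelled.*
2. *On a segment $[x,y]$ one has $f\le\max(f(x),f(y))+|x-y|^2/8$.*
3. *On a $k$-dimensional cube of side $w$, the best vertex is within $kw^2/8$ of the minimum of $f$.*

**Proof.** Let $y=\Pi(x-\nabla f(x))$. Since $x-\nabla f(x)-y$ is normal to the cube at $y$, the point $y$ is $2|x-y|$-stationary and $\langle\nabla f(x),y-x\rangle\le-|y-x|^2$. Hence $f(z)\le f(x)-\frac12|z-x||y-x|$ for $z\in[x,y]$. This gives the first claim, as $|x-y|>\varepsilon/2$ unless we stop.

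The second claim follows from the convexity of $f+|\cdot|^2/2$. For the third, round a minimizer $x$ to a random vertex $V$ with $\mathbb EV=x$. Then $\mathbb Ef(V)\le f(x)+\frac12\mathbb E|V-x|^2\le f(x)+kw^2/8$. ∎

Let $w$ be a power of $1/2$, and divide the cube into closed *cells* of side $w$. A cell is *low* if one of its vertices has $f\le-dw^2$. A point is *$w$-deep* if $f\le-2dw^2$ there. By Lemma 1, every cell containing a $w$-deep point is low.

Let $R$ be a box made of cells, and let $x\in R$ be $w$-deep. The *cluster* $K(x,R)$ is the connected component of $x$ in the union of the low cells of $R$. It can be computed by querying the cell vertices in $R$. Clusters of low grid points are also used in [OPW26], for the unrestricted problem.

**Lemma 2.** *Let $x\in\mathcal B\cap R$ be $w$-deep and let $K=K(x,R)$. Every $w$-deep point of $K$ belongs to $\mathcal B$. Every path of $w$-deep points in $R$ that starts in $K$ stays in $K$.*

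**Proof.** Two points with $f\le-dw^2$ that lie in intersecting cells are at distance at most $2\sqrt d\,w$. By Lemma 1, $f<0$ on the segment joining them. We can therefore connect $x$ to any deep point of $K$ through the best vertices of a chain of low cells. For the second claim, the path is connected and is covered by low cells of $R$. ∎

## 3 From Lemma 2 to an algorithm

The further we are below $f(x_0)$, the coarser the grid on which we can check connectivity. We therefore descend until the whole cube becomes cheap to examine.

### 3.1 A warm start inside the basin

Take $w\asymp\varepsilon^{2/(d+2)}$. Run descent from $x_0$ until the current point $x$ is $w$-deep, which takes $O(w^2/\varepsilon^2)$ steps. Compute $K=K(x,[0,1]^d)$ with $O(w^{-d})$ queries, and move to the best point among $x$ and the vertices of $K$.

This point lies in $\mathcal B$, and its value is within $dw^2/8$ of $\min_Kf$. Descent from it stays in $K$ by Lemma 2, so it stops after $O(w^2/\varepsilon^2)$ steps. The total is $O(\varepsilon^{-2d/(d+2)})$, which proves the upper bounds in Theorems 2 and 3.

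### 3.2 Leap or trap

Now let $d=2$. Section 3 of [BM20] observes that a net around the current point yields either a much better point or a trap. We apply this alternative inside a cluster, at the radius where the cluster and the net are equally expensive.

**Lemma 3.** *Let $w\ge\varepsilon$ and $r=w^{4/3}\varepsilon^{-1/3}$, and let $x\in\mathcal B$ be $w$-deep. There is a procedure with one of the following outcomes.*

- *Leap: after $O((w/\varepsilon)^{2/3})$ queries it returns $y\in\mathcal B\cap K(x,[0,1]^2)$ with $f(y)\le f(x)-\varepsilon r/8$.*
- *Trap: after $O((w/\varepsilon)^{4/3})$ queries it returns an $\varepsilon$-stationary point in $\mathcal B$.*

**Proof.** Let $R$ be the smallest box of cells containing $\{y\in[0,1]^2:\|y-x\|_\infty\le r\}$. Its sides are at most $4r$. Let $\Gamma$ be its boundary relative to $[0,1]^2$.

Compute $K=K(x,R)$. Subdivide the cell edges in $\Gamma$ into pieces of length at most $\sqrt{\varepsilon r}$, and query their endpoints. The cost so far is
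$$O\big(r^2/w^2+\sqrt{r/\varepsilon}\big)=O\big((w/\varepsilon)^{2/3}\big).$$
If a queried point $y\in K\cap\Gamma$ has $f(y)\le f(x)-\varepsilon r/8$, we leap to it. It lies in $\mathcal B$ by Lemma 2.

Otherwise, since $K\cap\Gamma$ is a union of cell edges and vertices, Lemma 1 gives
$$f>f(x)-\varepsilon r/4\quad\text{on }K\cap\Gamma.\tag{1}$$
Run $\lceil4r/\varepsilon\rceil$ steps of descent from $x$, and suppose it does not stop. Its path cannot meet $\Gamma$. Indeed, the first meeting point would be in $K$ and at distance at least $r$ from $x$, so Lemma 1 would contradict (1). The path thus ends in $K$, at a value at most $f(x)-\varepsilon r/2$.

Consider the finer dyadic grid of spacing $h\in(\varepsilon/2,\varepsilon]$. Rounding the endpoint to this grid gives $v\in K$ with $f(v)\le f(x)-\varepsilon r/4$. On the fine grid in $R$, replace $f$ by $+\infty$ outside $K$. Find a discrete local minimum $v^*$ with $f(v^*)\le f(v)$ by the bisection method of [LTT89]. That method evaluates a middle row or column of the current rectangle, examines the neighbours of the best point seen if it lies on that line, and keeps the half containing the best point. It uses $O(r/\varepsilon)=O((w/\varepsilon)^{4/3})$ queries.

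The point $v^*\in K$ is $w$-deep, so it lies in $\mathcal B$. By (1) it is not on $\Gamma$. Thus all cells containing it belong to $K$, and none of its fine-grid neighbours in $[0,1]^2$ has a smaller value of $f$. The derivative in each feasible coordinate direction is then at least $-h/2$, so $v^*$ is $\varepsilon$-stationary. ∎

**Proof of the upper bound in Theorem 1.** Choose dyadic numbers $w_0\in[\varepsilon,2\varepsilon)$ and $w_*\in[\varepsilon^{2/5},2\varepsilon^{2/5})$. After $O(1)$ descent steps we are $w_0$-deep. For $w=w_0,2w_0,\dots,w_*/2$, apply Lemma 3 until the current point is $2w$-deep. This takes $O(w^2/(\varepsilon r))=O((w/\varepsilon)^{2/3})$ leaps, and hence $O((w/\varepsilon)^{4/3})$ queries.

At scale $w_*$, compute the cluster in the whole square and move to its best known point, as in Section 3.1. Then continue applying Lemma 3. All leaps stay in this cluster, where at most $w_*^2/4$ of decrease remains. So a trap occurs within $O((w_*/\varepsilon)^{2/3})$ leaps.

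A trap ends the algorithm, so its cost is paid once. Summing over the scales gives $O((w_*/\varepsilon)^{4/3}+w_*^{-2})=O(\varepsilon^{-4/5})$. ∎

## 4 A chain of hidden gates

We work in units where the target slope and the smoothness are both of order $1$, so the domain has side about $1/\varepsilon$. A valley of depth $\delta^2$ then needs width $\delta$.

Here is the plan in the plane. A *river* descends through a chain of $\sqrt U$ blocks of side about $U$. In each block it crosses a *terrace* that slopes the other way. The river lies about $U$ below the terrace, so it has width $\sqrt U$, and following it costs about $\sqrt U$ queries.

The whole chain descends by about $U^{3/2}$, so a wall that rises above the starting level has thickness $w=U^{3/4}$. A block therefore has room for $(U/w)^2=\sqrt U$ pieces of wall, which we arrange between two interlocking combs. One piece contains the gate. Searching the wall and following the river both cost about $\sqrt U$, which makes $U$ over all the blocks. The total area is $U^{5/2}\approx\varepsilon^{-2}$, giving $U\approx\varepsilon^{-4/5}$.

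### 4.1 Rivers and terraces

Put $D=d-1$. Write points as $(t,y)\in\mathbb R\times\mathbb R^D$, and call $t$ *time*. Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Note that $\min(S,1-S)\le(S')^2$. The cutoff
$$\varphi_{\gamma,\rho}(y)=S(2-|y-\gamma|/\rho)$$
equals $1$ for $|y-\gamma|\le\rho$ and vanishes for $|y-\gamma|\ge2\rho$.

A centre or radius *moves* from $a$ to $b$ during $[t_0,t_0+T]$ if it equals $a+(b-a)S((t-t_0)/T)$. When the same formula interpolates between two functions of $y$, we say that one *fades* to the other. In all our moves, both $|b-a|$ and the radius are at most $CT$. A moving cutoff $\varphi=\varphi_{\gamma(t),\rho(t)}(y)$ is then $C^{1,1}$ and satisfies
$$|\nabla\varphi|\le \frac C\rho,\quad \|\nabla^2\varphi\|\le \frac C{\rho^2},\quad |\partial_t\varphi|\le C|\nabla_y\varphi|,\quad \min(\varphi,1-\varphi)\le\rho^2|\nabla_y\varphi|^2.\tag{2}$$
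Hessian bounds are meant almost everywhere.

The *river* is a moving cutoff with centre $\gamma(t)$ and *width* $\rho(t)$. A *terrace* opened at time $t_0$ consists of a cutoff and a *level*
$$-t+\delta^2+2(t-t_0).$$
It has an inner width $\delta$, an outer width $\delta'\ge\delta$, a radius $\Lambda$, and a phase length $T$. The centre $\gamma$ of the river stays fixed during each of the following operations.

- *Opening* takes three phases and starts with $\rho=\delta'$. The terrace cutoff fades from $0$ to $\varphi_{\gamma,\delta'/2}$. Next its radius moves to $\Lambda$. Finally $\rho$ moves to $\delta$.
- *Closing* takes two phases. First $\rho$ moves back to $\delta'$. Then the terrace cutoff fades to $0$.

Between these operations the river may move, while the terrace keeps its centre.

### 4.2 An unpredictable route

Let $n$ be a large integer. For $d\ge7$, start from $n$ and iterate $k\mapsto\lfloor4k/5\rfloor$. Call the terms that are at least $10$ *marked*. For $0\le\ell<n$, let $\ell^+$ be the smallest marked integer larger than $\ell$. Then $\ell^+\le5\ell/4+12$.

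Set $w=U^{3/4}$ and $R_\ell=\sigma_\ell2^{\ell/D}$, with the following parameters.

| | $U$ | $r^D$ | $\delta_\ell$ | $\sigma_\ell$ | $T_\ell$ |
|---|---|---|---|---|---|
| $2\le d\le6$ | $n^24^n$ | $w^d/\sqrt U$ | $\sqrt U$ | $\sqrt U$ | $2^\ell\sqrt U$ |
| $d\ge7$ | $n^22^n$ | $w^d$ | $n2^{\ell^+/2}$ | $n2^{2\ell^+/3}$ | $n2^\ell$ |

In both cases $R_\ell$ is increasing, and
$$\delta_\ell\le\sigma_\ell\le R_\ell\le CT_\ell,\qquad \delta_{\ell+1}\le C\sigma_\ell,\qquad \sum_{\ell<n}R_\ell\le Cr,\qquad w\le r\le U.\tag{3}$$
For $d\ge7$, the bound $R_\ell\le CT_\ell$ uses $\frac23\cdot\frac54+\frac1D\le1$. The bound on the sum uses $\frac23+\frac1D\le\frac{3d}{4D}$ when $d\ge7$, and $\frac12+\frac1{2D}\le\frac{3d-2}{4D}$ when $d\le6$.

We define random *routes* $W_0,\dots,W_n$ for the river. The route $W_0$ takes no time and is called a *checkpoint*. To run $W_{\ell+1}$ from a position $y_0$, do the following twice:

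1. Run an independent copy of $W_\ell$ from the current position.
2. Draw a fresh $\xi$ uniformly from the ball of radius $R_\ell$, and move to $y_0+\xi$ in time $T_\ell$, at width $\delta_\ell$. We call this a *leg*.

When $d\ge7$ and $k<n$ is marked, $W_k$ in addition begins by opening a terrace and ends by closing it. This terrace has inner width $\delta_{k-1}$, outer width $\delta_k$, radius $\Lambda_k=C_0n2^{5k/6}$, and phase length $T_k$.

The timetable is deterministic, and $W_k$ has $2^k$ checkpoints. By induction $W_k$ lasts at most $6kT_k$, and its centre stays within $\sum_{\ell<k}R_\ell$ of its starting point. In particular $W_n$ lasts at most $6U$. It starts and ends at width $\sqrt U$.

We record three properties of the terraces.

**(a)** *A terrace with widths $\delta\le\delta'$ lasts at most $C\delta^2$, and $(\delta')^{4/3}\le C\delta^2$.* Indeed $\delta_{k-1}^2=n^22^k$ and $\delta_k\le Cn2^{5k/8}$.

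**(b)** *For a large enough constant $C_0$, the river and all smaller terraces of $W_k$ are supported within distance $\Lambda_k$ of its starting point.* We have $\sum_{\ell<k}R_\ell+2\delta_k\le Cn2^{5k/6}\le\Lambda_k/2$. Marked integers differ by at least $3$, so $2\Lambda_{k'}\le\Lambda_k/2$ for marked $k'<k$.

**(c)** *For $\ell<n$, at any one time the river and terraces of $W_\ell$ are supported in a ball of radius $C\sigma_\ell$.* This follows from (b), because a marked $k\le\ell$ satisfies $k\le4\ell^+/5$, and hence $\Lambda_k\le C_0\sigma_\ell$.

### 4.3 Blocks and gates

Let $e$ be the first coordinate vector of $\mathbb R^D$, and let $P=\{p\in60w\mathbb Z^D:|p|\le r\}$. Define
$$\mathrm{room}=\varphi_{0,\Lambda},\qquad \mathrm{teeth}=\sum_{p\in P}\varphi_{p,10w},\qquad \mathrm{pipes}=\sum_{p\in P}\varphi_{p+30we,\,2w}.$$
All the teeth and pipes have disjoint supports. Take $\Lambda=C_1r$ large enough that $\mathrm{room}=1$ on these supports, and on the river and terraces of $W_n$ started at $0$.

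A *block* lasts $16U$. Besides its route, it has three independent uniform variables: $p\in P$, a vector $\zeta$ with $|\zeta|\le w$, and a time $\tau\in[12U,13U-4w]$ measured from the start of the block. It contains a main terrace, with cutoff $\alpha$ and level $A$, and a further cutoff called the *drain*. The river enters as $\varphi_{0,w}$.

| Time$/U$ | Event |
|---|---|
| 0–3 | The main terrace opens, with widths $\sqrt U$ and $w$, radius $\Lambda$ and phase length $U$. |
| 3–9 | The river runs $W_n$ and then rests. |
| 9–10 | The river moves to $p+\zeta$, where it stays until time $\tau$. |
| 10–11 | $\alpha$ fades from room to teeth. |
| 11–12 | The drain fades from $0$ to pipes. |
| 12–13 | The gate operates during $[\tau,\tau+4w]$. |
| 13–14 | $\alpha$ fades to $0$. |
| 14–15 | The drain fades from pipes to room. |
| 15–16 | The radius of the drain moves from $\Lambda$ to $w$. |

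At the end the drain equals $\varphi_{0,w}$ and becomes the river of the next block. The main terrace also satisfies (a), since $w^{4/3}=U$.

An *open gate* consists of four steps, each of duration $w$.

1. The river moves to $p+6we$ while its width moves to $w$.
2. The tooth at $p$ fades from $\varphi_{p,10w}$ to $\varphi_{p,w}$.
3. The river moves to $p+30we$. The drain now equals $1$ on its support, and the river ends.
4. The radius of the tooth moves back to $10w$.

At a *shut gate*, the river simply fades to $0$ during $[\tau,\tau+w]$. The two versions differ only inside the *window*
$$[\tau,\tau+4w]\times\{|y-p|\le35w\}.$$

Place $N=\lceil\sqrt U\rceil$ independent blocks on $[0,L]$, where $L=16NU\asymp w^2$. Fade $\varphi_{0,w}$ in as the river during $[-U,0]$, and out during $[L,L+U]$. Put $H=4L$ and
$$\beta=1-(1-\mathrm{river})(1-\mathrm{drain}),\qquad G=(1-\alpha)H+\alpha A-\sum_j\Delta_j\alpha_j,$$
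$$F=-\beta t+(1-\beta)G.$$
Here $\alpha$ and $A$ refer to the current block, and the $\alpha_j$ are the cutoffs of the terraces within the routes. The number $\Delta_j$ is the level of the immediately enclosing terrace minus the level of terrace $j$. By (a), it is a deterministic constant between $0$ and $C(\delta')^2$, where $\delta'$ is the outer width of terrace $j$.

Write $\omega$ for all the random choices. Let $F_\omega$ be the function with all gates open, and $F_{\omega,b}$ the function with only gate $b$ shut. Both vanish at the origin.

### 4.4 Locating the stationary points

**Lemma 4.** *The functions $F_\omega$ and $F_{\omega,b}$ have $C$-Lipschitz gradients of norm at most $Cw$. Moreover $|\nabla F_\omega|\ge c$ wherever $F_\omega\le0$ and $t<L$.*

**Proof.** *The function $G$.* By (b), a terrace cutoff is positive only where all the enclosing ones equal $1$. Thus $G$ is a convex combination of $H$, with weight $1-\alpha$, and of terrace levels. At each point at most one terrace cutoff has a nonzero gradient.

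A terrace cutoff of outer width $\delta'$ varies on scales at least $c\delta'$, and its coefficient in $G$ is $O((\delta')^2)$. Hence $\|\nabla^2G\|\le C$. The *gap* $g=G+t$ is nonnegative for $t\ge-H$. Applying Taylor's inequality at distance $\sqrt g$ gives, for $-U\le t\le L+U$,
$$|\nabla g|\le C\sqrt g\le Cw.\tag{4}$$

On the support of the river,
$$1\le g,\qquad c\rho^{4/3}\le g\le C\rho^2.\tag{5}$$
Indeed, when the river runs on a single terrace at its inner width, (a) gives $g\asymp\rho^2$. When no terrace is present, $g=H+t\asymp w^2=\rho^2$. During an opening, a closing or a gate, we have $\delta\le\rho\le\delta'$ and $\delta^2\le g\le C(\delta')^2$, so the lower bound follows from (a). If in addition $\rho<\delta'$, the terrace cutoff equals $1$ on the river, so $g\le C\delta^2$. This gives the upper bound.

Since $F=-t+(1-\mathrm{drain})(1-\mathrm{river})g$, the smoothness claims follow from (2), (4), (5) and the product rule. Here we use that the drain varies on scales at least $w$, and that fades of the river last at least $\rho$.

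*The gradient.* Fix a point with $F=F_\omega\le0$ and $t<L$, and let $\eta=|\nabla F|$. All terrace levels are at least $-t$. It follows that $t\ge0$ and, since $H=4L$, that
$$(1-\alpha)(1-\beta)\le1/5.\tag{6}$$
We have
$$\nabla_yF=(1-\beta)\nabla_yG-g\nabla_y\beta,\qquad \partial_tF=-\beta+(1-\beta)\partial_tG-g\,\partial_t\beta.\tag{7}$$
A cutoff has zero gradient where it equals $0$ or $1$. In particular $\eta=1$ if $\beta=1$. Two cases remain.

*Case 1: $\alpha=0$.* Here $\nabla G=0$ and $\beta\ge4/5$. We claim that $\partial_t\beta\ge-C|\nabla_y\beta|$. This holds for moves by (2), and for the fades of the drain because they are increasing.

The only other possibility is that the river overlaps a pipe, in step 3 of a gate. There
$$\partial_t\beta=-v\,(1-\mathrm{drain})\langle e,\nabla_y\mathrm{river}\rangle$$
with $0\le v\le C$. If this is negative, then $y$ lies behind the centre of the river in the direction $e$, and so also behind the centre of the pipe. Thus $\langle e,\nabla_y\mathrm{drain}\rangle\ge0$ and $\langle e,\nabla_y\beta\rangle\ge(1-\mathrm{drain})\langle e,\nabla_y\mathrm{river}\rangle$, which proves the claim.

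Now (7) gives $\partial_tF\le-4/5+C\eta$, so $\eta\ge c$.

*Case 2: $\alpha>0$ and $\beta<1$.* The drain vanishes here, so $\beta$ is the river cutoff. Terraces fade in only where $\beta=1$. Every other change of a terrace cutoff is a move or a decreasing fade. Hence
$$\partial_tG\ge\alpha-C|\nabla_yG|.\tag{8}$$

On the support of the river, each terrace cutoff is either constant in $y$, or concentric with the river and radially nonincreasing. The latter occurs during an opening. In step 2 of a gate the former holds, because the river lies in $4w\le|y-p|\le8w$. Thus the two terms of $\nabla_yF$ in (7) have a nonnegative inner product, and each has norm at most $\eta$.

By (2), $g|\partial_t\beta|\le C\eta$. If $\beta>0$, then (2) and (5) also give
$$\min(\beta,1-\beta)\le\rho^2\eta^2/g^2\le C\eta^2/\sqrt g.\tag{9}$$
If $\beta\le1/2$, then $(1-\beta)\alpha\ge3/10$ by (6), and (7)–(9) give $\partial_tF\ge3/10-C\eta-C\eta^2$. If $\beta>1/2$, then (4) and (9) give $(1-\beta)|\partial_tG|\le C\eta^2$, so $\partial_tF\le-1/2+C\eta+C\eta^2$. Either way $\eta\ge c$. ∎

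**Lemma 5.** *In the basin of the origin for $F_{\omega,b}$, every point with $|\nabla F_{\omega,b}|<c$ lies in the window of block $b$.*

**Proof.** The set $\{F_{\omega,b}\le0\}$ is contained in $\{\alpha>0\}\cup\{\beta>0\}$, which splits into two disjoint open sets. One consists of the part preceding block $b$, together with the river and main terrace of that block. The other consists of the drain of block $b$ and everything that follows it. They are disjoint because the river ends inside its tooth, teeth and pipes are disjoint, and $\alpha$ has vanished by the time the drain widens.

The basin lies in the first set, and hence in $\{t<L\}$. Outside the window, $F_{\omega,b}$ agrees locally with $F_\omega$, so Lemma 4 applies. ∎

### 4.5 Folding the chain into a cube

Our functions equal $H$ outside a compact subset of the tube $(-2U,L+2U)\times\{|y|<3\Lambda\}$. This tube embeds in a cube of side
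$$X\asymp(Lr^D)^{1/d}.$$
To see this, divide the cube into subcubes of side $C\Lambda$, and join their centres by a simple path that sweeps them row by row. Round each right angle by a fixed smooth arc, scaled by $\Lambda$. For large $C$, arclength and a parallel normal frame define an embedding $\Phi$ of the tube. Both $\Phi$ and $\Phi^{-1}$ have first derivatives $O(1)$ and second derivatives $O(1/\Lambda)$.

Extend $F\circ\Phi^{-1}$ by the constant $H$, and set
$$f(x)=\frac{F\circ\Phi^{-1}(Xx)}{CX^2},\qquad x_0=\Phi(0)/X.$$
Since $|\nabla F|\le Cw\le C\Lambda$, the gradient of $f$ is $1$-Lipschitz for a suitable $C$. The basin of $x_0$ is the image of the basin of the origin, and lies in the interior of the unit cube. If $\varepsilon\le c/X$ with $c$ small enough, every $\varepsilon$-stationary point in it corresponds to a point covered by Lemma 5.

The embedding does not depend on $\omega$ or $b$, so we may treat queries to $f$ as queries to $F$. We count the output as one more query. **A successful algorithm must then query the window of the shut gate.**

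Choose the largest $n$ with $X\le c/\varepsilon$. Then $X\asymp1/\varepsilon$ and $n\asymp\log(1/\varepsilon)$. From the table of parameters,
$$U\asymp\varepsilon^{-4d/(3d+4)}\quad(d\le6),\qquad U^{3/2}\asymp\varepsilon^{-2d/(d+2)}\quad(d\ge7).\tag{10}$$

## 5 Lower bound for randomized algorithms

Fix a block and one of its $2^n$ checkpoints $i$. The *future* of $i$ consists of $(p,\zeta,\tau)$ and the variables $\xi$ of the later legs in this block. The *tail* $Z_i$ is the union of three sets:

- the set where the river of this block is positive, from checkpoint $i$ onwards;
- the sets where the terraces of this block opened after $i$ are positive;
- the window of this block.

Two functions $F_\omega$ that differ only in the future of $i$ have the same value and gradient at every point outside their two tails.

**Lemma 6.** *Let $\pi_i(z)$ be the probability that $z\in Z_i$ when the future of $i$ is drawn at random, maximized over the values of all other variables. Then $\sum_i\pi_i(z)\le Cn$ for every $z=(t,y)$.*

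**Proof.** We use one estimate repeatedly. If $\xi$ is uniform in a ball of radius $R_\ell$ and $\lambda\ge1/2$, then $\lambda\xi$ falls in a given ball of radius $C\sigma_\ell$ with probability at most
$$C(\sigma_\ell/R_\ell)^D=C2^{-\ell}.\tag{11}$$

First let $t$ lie in the time interval of the route, where we take all such intervals half-open. Only checkpoints preceding $t$ contribute. For such a checkpoint $i$, consider the smallest sub-route $W_{\ell+1}$ that contains both $i$ and $t$. We claim that $\pi_i(z)\le C2^{-\ell}$. This is trivial for $\ell=0$. For $\ell\ge1$ there are three cases.

1. *The time $t$ lies in the second copy of $W_\ell$.* Then $i$ lies in the first copy. By (c), the tail at time $t$ lies in a ball of radius $C\sigma_\ell$. This ball is translated by the variable $\xi$ of the leg between the two copies, so (11) applies.
2. *The time $t$ lies in one of the two legs.* The tail at time $t$ is the river alone, of width $\delta_\ell\le C\sigma_{\ell-1}$. Its centre is a convex combination of the endpoints of the leg. The final endpoint contains the variable of this leg. The initial endpoint contains the variable of the last leg of the preceding $W_\ell$. Both variables belong to the future of $i$, and one has coefficient at least $1/2$. Condition on everything else and apply (11) with $\ell$ or $\ell-1$.
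3. *The time $t$ lies in the closing of the terrace of $W_{\ell+1}$.* This terrace was opened before $i$, so the tail is again the river alone. It has width at most $\delta_{\ell+1}\le C\sigma_\ell$ and sits at the end of the last leg, so (11) applies.

For each $\ell$, at most one copy of $W_{\ell+1}$ contains $t$, and it has $2^{\ell+1}$ checkpoints. Summing over $\ell$ gives $Cn$.

Now let $t$ come after the route. It suffices to show that $\pi_i(z)\le C2^{-n}$. Until the gate, the river has width $\sqrt U\le\sigma_{n-1}$, and its centre is a convex combination of the endpoint of $W_n$ and $p+\zeta$. These two points are independent. Their densities are at most $CR_{n-1}^{-D}$ and $Cr^{-D}\le CR_{n-1}^{-D}$, respectively. So this part of the river contains $z$ with probability at most $C2^{-n}$. The rest of the river lies in the window, which contains $z$ with probability at most $C(w/U)(w/r)^D\le C2^{-n}$. ∎

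To handle adaptive queries we resample after a random checkpoint. This is the coupling form of Aaronson's adversary method [A06], which is applied to paths in [BM20] and in this form in [OPW26]. Choosing the block at random as well makes the costs of the blocks add up.

**Proof of the randomized lower bounds in Theorems 1–3.** Fix a deterministic algorithm that makes at most $Q$ queries, and let $V(\omega)$ be its set of queries on $F_\omega$. Draw $\omega$, and independently a uniform block $b$ and a uniform checkpoint $i$ in it. Obtain $\omega'$ by resampling the future of $i$, and let $Z,Z'$ be the tails for $\omega,\omega'$. Given $(b,i)$, the pair $(\omega,\omega')$ is exchangeable.

Suppose the algorithm succeeds on $F_{\omega,b}$. It then queries the window of block $b$. Its runs on $F_{\omega,b}$ and $F_\omega$ agree until the first such query, so $V(\omega)$ meets $Z$.

The runs on $F_\omega$ and $F_{\omega'}$ in turn agree until the first query in $Z\cup Z'$, and that query belongs to both runs. So either $V(\omega)$ meets $Z'$, or $V(\omega')$ meets $Z$. These two events have the same probability.

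Given $\omega$, the set $V(\omega)$ is fixed, and each of its points lies in at most one block. Lemma 6 therefore gives
$$\mathbb P(\text{success on }F_{\omega,b})\le2\,\mathbb P\big(V(\omega)\cap Z'\ne\emptyset\big)\le\frac{CQn}{N2^n}.$$

A randomized algorithm, stopped after three times its worst-case expected cost, still succeeds with probability at least $1/3$. Averaging over its random seed shows that $\mathcal Q_{\rm rand}(\varepsilon)\ge cN2^n/n$. This is at least $cU/n^2$ for $d\le6$, and at least $cU^{3/2}/n^3$ for $d\ge7$. We conclude by (10). ∎

## 6 Lower bound for deterministic algorithms

To remove the logarithms in the plane, we extend the route in response to the queries, in the spirit of [HPV89, V93].

**Proof of the deterministic lower bound in Theorem 1.** Let $d=2$ and $m=\sqrt U$, so that $N=m$ and $r=U$. Replace $W_n$ by $m$ legs of duration $m$ and width $m$. Leg $j$ ends at position $mk_j$, where the $k_j$ are integers with $k_0=0$ and $|k_j-k_{j-1}|\le1$. This route lasts $U$ and its centre stays within distance $r$ of $0$. So Sections 4.3–4.5 apply to every choice of the $k_j$ and of $(p,\zeta,\tau)$.

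In each block the adversary keeps a fixed prefix $k_0,\dots,k_i$. It answers queries as if the later part of the river and the gate were absent. Let $q_j$ count the queries made in the time interval of leg $j$, with $q_j=0$ for $j>m$. The adversary maintains
$$6(q_{i+1}+\dots+q_{i+s})\le s\qquad\text{for all }s\ge1.\tag{12}$$

A query $(t,y)$ in the interval of leg $j$ misses the river if $|y-mk_j|\ge3m$, so it forbids at most $6$ values of $k_j$. At each step, a nonempty set of reachable values grows by at least $2$ before the forbidden values are removed. By (12) and induction, at least $s+1$ values of $k_{i+s}$ can be reached while avoiding all queries, for each $s\le m-i$.

Suppose a new query breaks (12), and let $s$ be the largest violating index. The new query lies in the interval of one of the legs $i+1,\dots,i+s$. The adversary extends the prefix through these legs, avoiding the earlier queries, and then answers. By the maximality of $s$, (12) holds for the new prefix. Each query accounts for at most $6$ legs of the prefix. Hence $i\le m/2$ as long as the block has received at most $m/12$ queries.

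In that situation, choose $k_m$ uniformly among the at least $m/2$ reachable values, and draw $(p,\zeta,\tau)$ as before. As at the end of the proof of Lemma 6, a fixed point lies in the window, or in the part of the river after the route, with probability at most $C/m$. So, for a small constant $c$, a block with at most $cm$ queries has a completion that agrees with all answers and whose window contains no query. Once a block has answered $\lfloor cm\rfloor$ queries, the adversary fixes such a completion, with an open gate.

If the algorithm makes fewer than $N\lfloor cm\rfloor$ queries, including its output, some block remains unfinished. Complete all unfinished blocks in the same way, and shut the gate of one of them. Its window contains no query, so the algorithm fails. Thus $\mathcal Q_{\rm det}(\varepsilon)\ge cm^2=cU$, which is $\Omega(\varepsilon^{-4/5})$ by (10). ∎

## 7 Discussion

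Staying in the basin raises the optimal exponent from $1/2$ to $4/5$ in the plane, and to Vavasis' exponent for $d\ge7$. Several questions remain.

1. What are the exponents for $3\le d\le6$? On $\mathbb R^d$, the exponent of gradient descent is optimal from $d=4$ for deterministic algorithms and from $d=6$ for randomized ones [OPW26]. Attaching gates to those constructions might extend Theorem 2 to the same thresholds. We have not done so.
2. What is the complexity if the answer must be joined to $x_0$ by a path along which $f$ never increases? Our lower bounds apply to this stricter task. Our algorithms do not solve it, since their connecting paths are only known to stay at or below $f(x_0)$.
3. GFT has logarithmic parallel depth, while the algorithms of Section 3 use polynomially many rounds. How much total work is needed to stay in the basin with polylogarithmic depth?
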